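\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\wto}{\rightsquigarrow}
\DeclareMathOperator{\im}{im}

\title{\large\bfseries Synthetic Control for Conditional Distributions under
Finite-Rank Group-Time Shocks: Generic Identification and Root-$n$ Inference}
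\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper studies conditional distributional treatment effects when every group,
including the single treated one, receives its own shock in every period. We use
distribution regression with a known link and keep the numbers of groups, periods
and grid points fixed. The untreated coefficients contain group factors and time
factors with unrestricted functional loadings, together with shocks of arbitrary
size that lie in an unknown finite-dimensional space of functions. We ask how many
grid points must be unaffected by the treatment. There is a critical number,
depending only on the dimensions and ranks, such that for almost all parameter
values any larger number identifies the counterfactual at all thresholds and
covariate values covered by the model, whereas with any smaller number the grid
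identifies no effect. We bound this number in general and give a closed formula in
three regimes. In an $s\times s\times s$ array with rank $r$ of each of the three
kinds, $r+1$ unaffected points suffice if $(s-r)^2>3r$, and otherwise even $s-1$
do not. Above the critical number, and pointwise for almost all parameter values
and effects, a synthetic control estimator is root-$n$ consistent and yields
simultaneous confidence bands. It needs to know neither the ranks nor which points
are unaffected.

\medskip\noindent
\textbf{Keywords:} Distribution regression, interactive fixed effects, negative
controls, slice rank, triple differences.

\medskip\noindent
\textbf{JEL Codes:} C14, C21, C23, C38.
\end{abstract}

\section{Introduction}

The synthetic control (SC) method of Abadie and Gardeazabal (2003) and Abadie et
al.\ (2010) predicts the untreated outcome of one unit from a weighted combination
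of other units. With micro data, the same idea applies to whole distributions.
Gunsilius (2023) combines quantile functions. Wied (2026) combines the coefficient
functions of the distribution regression (DR) model of Foresi and Peracchi (1995)
and Chernozhukov et al.\ (2013), and thereby obtains effects conditional on
covariates. Fern\'andez-Val et al.\ (2026) develop a related
difference-in-differences approach.

A notable property of Wied's estimator is that it converges at the rate of the micro
sample although the numbers of groups and periods are fixed. His identifying
assumption is motivated by the factor model
\begin{equation}\label{eq:wied}
\theta^0_{it}(y)=\mu_i(y)+\Lambda_i(y)'F_t+u_{it}(y)
\end{equation}
for the untreated DR coefficients of group $i$ in period $t$. The limit theory,
however, requires one weight vector to reproduce the treated group exactly at every
threshold $y$. This leaves no room for a separate shock $u_{it}$ in the treated
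cell. The difficulty is a familiar one. Group-time shocks do not average out within
a cell (Donald and Lang, 2007), and with one treated group they make the usual
estimators inconsistent however many controls there are (Conley and Taber, 2011).

Distributional data offer a way out. Wied finds that the effect of the New Jersey
minimum wage is concentrated in a narrow wage corridor and in one group of workers.
The remaining parts of the treated distribution then carry information about the
shock. Triple differences use such information when the shock is the same for
affected and unaffected outcomes (Olden and M\o{}en, 2022; see Zhuang, 2024, for an
SC version), and Cengiz et al.\ (2019) use the upper tail of the wage distribution
as a falsification check. But a local recession has no reason to move all parts of a
distribution equally.

The present paper lets the shapes of the shocks be unknown. The untreated
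coefficients are the sum of three terms: $r_1$ group factors with arbitrary loadings
over periods and thresholds, $r_2$ time factors with arbitrary loadings over groups
and thresholds, and $r_3$ shapes with arbitrary coefficients over groups and
periods. On a grid this is a three-way array of bounded \emph{slice rank} in the
sense of Sawin and Tao (2016). All of its slices and matrix unfoldings can have full
rank. We call a grid point that the treatment leaves unchanged an \emph{anchor}.
There are three main results, each valid outside a Lebesgue null set of parameter
values.

First, there is a critical number $q^*$ of anchors (Theorem~\ref{thm:id}). With more
than $q^*$ anchors the counterfactual is globally identified, also off the grid. It
is a weighted sum of the untreated group-time cells, and the weights are read off
the gradients of the model's testable restrictions. The factors themselves need not
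be identified. With fewer than $q^*$ anchors the grid identifies none of the
effects.

Second, we evaluate $q^*$ (Theorem~\ref{thm:count}). With $N$ groups, $T$ periods
and $M$ grid points, put $d_1=N-r_1$, $d_2=T-r_2$ and $d_3=M-r_3$. Finitely many
anchors suffice as soon as $r_3<d_1d_2$. No weaker rank condition can do, because
for $r_3\ge d_1d_2$ the model imposes no restriction at all. Moreover, $q^*$ has a
transition governed by
\begin{equation}\label{eq:rho}
\rho=\frac{r_1}{d_2d_3}+\frac{r_2}{d_1d_3}+\frac{r_3}{d_1d_2}.
\end{equation}
Outside an explicit window around $\rho=1$, we have $q^*=r_3$ for $\rho<1$ and
$q^*=M$ for $\rho>1$. Since $r_3$ anchors would be needed even if all factors and
shapes were known, ignorance of them costs at most one anchor below the window. For
cubic arrays with equal ranks, and whenever two of the ranks are large, we also
obtain $q^*$ inside the window.

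Third, with more than $q^*$ anchors a penalised minimum distance fit finds the
affected grid points and gives a root-$n$ consistent counterfactual
(Theorem~\ref{thm:clt}). Its confidence bands hold simultaneously over thresholds
and covariate values. These asymptotics are pointwise in the parameters. We add a
test of no effect whose asymptotic level is controlled at every parameter value.

Factor models with three indices are studied by Kapetanios et al.\ (2021) and
Freeman (2026) under growing dimensions. Callaway and Karami (2023) treat short
two-way panels with many units. For matrices, the use of unaffected outcomes to
remove latent factors is due to Gagnon-Bartsch and Speed (2012); see also Wang et
al.\ (2017). That setting corresponds to $r_1=r_2=0$ here. The condition $\rho<1$
plays the role of the Ledermann bound in factor analysis (Bekker and ten Berge,
1997), and Ballico et al.\ (2021) study generic slice rank for polynomials. We are
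not aware of earlier identification results for treatment effects that allow all
three interactive terms with all dimensions fixed. Three ideas in our proofs are
adapted from elsewhere: normal vectors as certificates of global uniqueness
(Connelly, 2005; Singer and Cucuringu, 2010), specialisation to slices (Abo et al.,
2009), and the differentiation of a generic linear relation, as in the tangency
arguments of Chiantini and Ottaviani (2012).

Section~2 describes the model and the procedures. Section~3 states the results,
Section~4 works out examples, and Section~5 concludes.

\section{Framework and Estimation}

\subsection{Framework}

There are $N=J+1$ groups and $T=T_0+1$ periods, and only the cell $(1,T)$ is
treated. Further post-treatment periods can be handled one at a time. In each cell
we observe a sample of $(Y,X)$, and $n$ is the total sample size. On a set $\calY_0$
of thresholds and a compact set $\calX\subset\R^p$,
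\[
F_{it}(y\mid x)=\Lambda\bigl(x'\theta_{it}(y)\bigr),
\]
where the link $\Lambda$ is known and strictly increasing with continuous derivative
$\lambda$. The untreated coefficients $\theta^0_{it}$ equal $\theta_{it}$ for
$(i,t)\ne(1,T)$. The object of interest is
\[
\Delta(y\mid x)=\Lambda\bigl(x'\theta_{1T}(y)\bigr)
-\Lambda\bigl(x'\theta^0_{1T}(y)\bigr).
\]

\begin{assumption}[Three-Way Factor Structure]\label{ass:model}
There are vectors $a_i\in\R^{r_1}$, $b_t\in\R^{r_2}$, $c_{it}\in\R^{r_3}$ and
matrix-valued functions $G_t$, $L_i$, $\Phi$ such that
\begin{equation}\label{eq:model}
\theta^0_{it}(y)=G_t(y)a_i+L_i(y)b_t+\Phi(y)c_{it}
\qquad\text{for all $i$, $t$ and $y\in\calY_0$.}
\end{equation}
The vectors $a_2,\dots,a_N$ span $\R^{r_1}$, and $b_1,\dots,b_{T_0}$ span
$\R^{r_2}$.
\end{assumption}

Everything on the right of \eqref{eq:model} is unknown and treated as fixed. In
particular, the shock $c_{1T}$ may be of any size and may be the reason why the
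treatment was adopted.

\begin{remark}[Special cases]
Model \eqref{eq:wied} has $r_1=0$ and $b_t=(1,F_t')'$, with $r_3$ the dimension of
the span of the functions $u_{it}$. Exact balance,
$\theta^0_{1t}=\sum_{i\ge2}w_i\theta_{it}$ in all periods, has ranks $(J,0,0)$.
Additive triple differences have one constant factor of each kind.
\end{remark}

\begin{remark}[The treated cell must be used]
Changing $c_{1T}$ changes $\theta^0_{1T}$ and leaves all other cells as they are. If
$\Phi\not\equiv0$, an estimator of $\theta^0_{1T}$ computed from the other cells
alone is therefore inconsistent for almost every $c_{1T}$. This applies to the
estimator of Wied (2026), whatever its pre-treatment fit.
\end{remark}

Fix $M>r_3$ grid points $(y_l,x_l)\in\calY_0\times\calX$, where the covariate
vectors attached to any one threshold are linearly independent. Write
$[M]=\{1,\dots,M\}$. Let $\eta_{itl}=x_l'\theta_{it}(y_l)$ and
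$\delta_l=x_l'(\theta_{1T}(y_l)-\theta^0_{1T}(y_l))$, and let $E$ be the $N\times T$
indicator matrix of the treated cell. Then
\begin{equation}\label{eq:grid}
\eta_{itl}=a_i'G_{tl}+b_t'L_{il}+\phi_l'c_{it}+E_{it}\delta_l,
\end{equation}
with $G_{tl}=G_t(y_l)'x_l$, $L_{il}=L_i(y_l)'x_l$ and $\phi_l=\Phi(y_l)'x_l$.
Suppose that $\delta$ lies in the space $\R^C$ of vectors supported on a set
$C\subseteq[M]$. The $q=M-|C|$ remaining grid points are the anchors.

Put $r=(r_1,r_2,r_3)$, $\zeta=(c_{it},G_{tl},L_{il},\phi_l)_{i,t,l}$ and
$\xi=(a,b,\zeta,\delta)$. Equation \eqref{eq:grid} defines a polynomial map
$\eta=\Psi_{r,C}(\xi)$ on a Euclidean space. Let $\dot\Psi_{r,C}$ be its Jacobian and
$D(r,C)$ the largest rank of that Jacobian. The \emph{critical number of anchors} is
\begin{equation}\label{eq:qstar}
q^*=M-h^*,\qquad h^*=D(r,[M])-D(r,\emptyset).
\end{equation}
It depends only on $(N,T,M,r)$. With probability one it is obtained by evaluating
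the two Jacobians at a Gaussian random point.

\begin{remark}[Almost all parameter values]\label{rem:generic}
The results hold for \emph{every} $(a,b)$ allowed by Assumption~\ref{ass:model}, so
additive group and period effects are covered. ``Almost all'' refers to Lebesgue
measure for $\zeta$. The exceptional set thus has probability zero under any joint
density for the shocks and loadings. Strict monotonicity across the grid thresholds
is an open condition and does not conflict with this notion. Special submodels, such
as those with slopes that are constant in $y$, may lie in the exceptional set.
\end{remark}

\subsection{Point Estimation}

Let $\hat\theta_{it}$ be the cellwise DR estimators and $\hat\eta$ their grid array.
Take a weight matrix $\hat W$ and a finite list of candidate pairs $(r,C)$, which may
consist of all pairs with $r_1<N$, $r_2<T$ and $r_3<M$. Let
$(\hat r,\hat C,\hat\xi)$ attain, up to $1/n$, the infimum of
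\begin{equation}\label{eq:crit}
n\,\|\hat\eta-\Psi_{r,C}(\xi)\|_{\hat W}^2+D(r,C)\log n .
\end{equation}
The penalty is of the kind used for moment selection by Andrews (1999).

Next, take all arrays $\Omega$ that are orthogonal, in the Euclidean inner product,
to the columns of $\dot\Psi_{\hat r,\hat C}(\hat\xi)$. Let
$\hat\calR\subseteq\R^{N\times T}$ be the span of their slices
$\Omega_{\cdot\cdot l}$, and let $P_{\hat\calR}$ be the orthogonal projection onto
it. The weights and the counterfactual are
\begin{equation}\label{eq:est}
\hat\omega=\frac{P_{\hat\calR}E}{\langle E,P_{\hat\calR}E\rangle},\qquad
\hat\theta^0_{1T}(y)=-\sum_{(i,t)\ne(1,T)}\hat\omega_{it}\,\hat\theta_{it}(y),
\quad y\in\calY_0,
\end{equation}
with $\hat\omega=E$ if the denominator vanishes. This is a synthetic control whose
donor pool consists of all untreated cells and whose weights do not depend on $y$.
Plugging in gives $\hat\Delta$.

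\begin{remark}[Computation]
The map $\Psi_{r,C}$ is affine in $(a,b,\phi)$ and in $(G,L,c,\delta)$ separately,
so alternating least squares can be used. The criterion is not convex. Our results
concern its global infimum, and we give no algorithmic guarantee.
\end{remark}

\subsection{Confidence Bands}

Let $\Pi$ be the projection onto the column space of $\dot\Psi_{r,C}(\xi)$ that is
orthogonal for the limit $W$ of $\hat W$. Let $\omega$ be the population version of
$\hat\omega$. For $v$ in this column space, let $\dot\omega(v)$ be the derivative of
$\omega$ in a parameter direction that the Jacobian maps to $v$. The proof of
Theorem~\ref{thm:clt} shows that it does not matter which such direction is chosen.
For bounded functions $h=(h_{it})$ with grid array $\bar h_{itl}=x_l'h_{it}(y_l)$,
define
\begin{align*}
(\calL^0h)(y)&=-\sum_{(i,t)\ne(1,T)}
\bigl[\omega_{it}h_{it}(y)+\dot\omega_{it}(\Pi\bar h)\,\theta_{it}(y)\bigr],\\
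(\calL h)(y,x)&=\lambda\bigl(x'\theta_{1T}(y)\bigr)\,x'h_{1T}(y)
-\lambda\bigl(x'\theta^0_{1T}(y)\bigr)\,x'(\calL^0h)(y).
\end{align*}
Let $\hat\calL$ be the plug-in version of $\calL$ and $\HH^*$ a bootstrap version of
$\sqrt n(\hat\theta-\theta)$. With $\hat k_{1-\alpha}$ the conditional
$(1-\alpha)$-quantile of $\sup_{y,x}|\hat\calL\HH^*|$, the band is
\begin{equation}\label{eq:band}
\hat\Delta(y\mid x)\pm\hat k_{1-\alpha}/\sqrt n,\qquad (y,x)\in\calY_0\times\calX.
\end{equation}

\subsection{Inference: Test of No Effect}

Let $\hat\Sigma$ estimate the asymptotic covariance matrix $\Sigma$ of
$\sqrt n(\hat\eta-\eta)$. For given $r$, the hypothesis $H_0:\delta=0$ is rejected
if
\begin{equation}\label{eq:test}
Q_n=\inf_\xi\, n\,\|\hat\eta-\Psi_{r,\emptyset}(\xi)\|^2_{\hat\Sigma^{-1}}
\end{equation}
exceeds the $(1-\alpha)$-quantile of the $\chi^2$ distribution with $d_1d_2d_3$
degrees of freedom.

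\section{Identification and Asymptotic Theory}

The proofs are in the Appendix. Note that $d_1,d_2,d_3\ge1$ by
Assumption~\ref{ass:model} and $M>r_3$.

\subsection{Identification}

\begin{theorem}[Identification]\label{thm:id}
Let Assumption~\ref{ass:model} hold, with $r$ and $C$ given. The following holds for
almost all $\zeta$ and every $\delta\in\R^C$.

\textup{(a)} If $q>q^*$, there is a matrix $\omega$, determined by $\eta$, such that
\begin{equation}\label{eq:id}
\theta^0_{1T}(y)=-\sum_{(i,t)\ne(1,T)}\omega_{it}\,\theta_{it}(y)
\qquad\text{for all }y\in\calY_0.
\end{equation}
The same identity holds in every structure \eqref{eq:model} with the same $r$, $C$
and $\eta$. Hence $\Delta$ is point identified on $\calY_0\times\calX$.

\textup{(b)} If $q=q^*$, only finitely many effect vectors are compatible with
$\eta$.

\textup{(c)} If $q<q^*$, the effect vectors compatible with $\eta$ contain a manifold
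of dimension $q^*-q$ through $\delta$ on which no coordinate $\delta_l$, $l\in C$, is
constant. This remains true if the parameters are confined to any neighbourhood of
the true ones.
\end{theorem}

The reason for (a) is as follows. At every threshold, the matrix of untreated indices
lies in one linear space $S$, determined by $(a,b,c)$. A polynomial restriction that
the model places on $\eta$ continues to hold when one slice of $\eta$ moves within
$S$. Its gradient with respect to that slice is therefore orthogonal to $S$. The
gradient is a function of the data, so it eliminates all three terms of
\eqref{eq:model} in every structure that fits.

To evaluate $q^*$, recall $\rho$ from \eqref{eq:rho} and put
\[
\nu=d_1d_2d_3-r_1d_1-r_2d_2-r_3d_3=d_1d_2d_3(1-\rho),\qquad
\varepsilon=\frac1{\min(d_1,d_2)}+\frac1{d_3}.
\]
Write $z_+=\max(z,0)$ and $\bar d=\max(d_1,d_2,d_3)$.

\begin{theorem}[The critical number of anchors]\label{thm:count}
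\textup{(a)} If $r_3\ge d_1d_2$, then $q^*=M$. If $r_3<d_1d_2$, then
\begin{equation}\label{eq:bounds}
r_3\le q^*\le r_3+\Bigl\lfloor\frac{r_1d_1+r_2d_2}{d_1d_2-r_3}\Bigr\rfloor .
\end{equation}
In particular, $\rho<1$ always implies $q^*<M$.

\textup{(b)} The formula
\begin{equation}\label{eq:formula}
q^*=\max\{r_3,\;M-\nu_+\}
\end{equation}
holds in each of the following cases.
\begin{itemize}
\item[\textup{(i)}] $|\rho-1|\ge\varepsilon$. Here $q^*=r_3$ if $\rho<1$ and $q^*=M$
if $\rho>1$.
\item[\textup{(ii)}] Two of $r_1,r_2,r_3$ are at least $3\bar d^{3/2}$.
\item[\textup{(iii)}] $N=T=M$ and $r_1=r_2=r_3$. Here $q^*=r_3$ if $d_3^2>3r_3$, and
$q^*=M$ otherwise.
\end{itemize}
\end{theorem}

\begin{remark}[Sharpness]
If $r_3\ge d_1d_2$, the matrices formed by the coordinates of $c_{it}$ can be chosen
to span a complement of the first two terms of \eqref{eq:model}. Every family
$\theta^0_{it}$ then has such a representation. If $q<r_3$, the shock $c_{1T}$ can be
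moved without changing any anchor, even when $a$, $b$ and $\Phi$ are known. Thus
neither the condition $r_3<d_1d_2$ nor the lower bound in \eqref{eq:bounds} can be
relaxed.
\end{remark}

\begin{remark}[Scope of the formula]
When the $d_j$ are large and comparable, $\rho\approx1$ means that $r_1+r_2+r_3$ is
of order $\bar d^2$. Cases (i) and (ii) then leave out only configurations in which
$\rho=1+O(\bar d^{-1})$ and a single term accounts for all but $O(\bar d^{-1/2})$ of
$\rho$. Some condition is needed, since Section~\ref{sec:ex} shows that
\eqref{eq:formula} can fail. We do not have a closed formula for all dimensions, but
\eqref{eq:qstar} and Theorem~\ref{thm:id} always apply.
\end{remark}

\subsection{Asymptotic Theory}

\begin{assumption}[DR Regularity]\label{ass:dr}
The functions $\theta_{it}$ are bounded on $\calY_0$, and
$\sqrt n(\hat\theta-\theta)\wto\HH$ in $\ell^\infty(\calY_0)^{pNT}$ for a tight
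centred Gaussian process $\HH$. Conditionally on the data, $\HH^*\wto\HH$ in
probability. The matrix $\hat W$ converges in probability to a positive definite
matrix $W$.
\end{assumption}

For independent cells with non-vanishing sample shares, the two weak convergence
statements hold under Condition DR of Chernozhukov et al.\ (2013, Section~5), with
the exchangeable bootstrap.

\begin{theorem}[Asymptotic distribution]\label{thm:clt}
Let Assumptions~\ref{ass:model} and~\ref{ass:dr} hold, let $q>q^*$, and let the list
of candidates contain the true pair $(r,C)$. For almost all $(\zeta,\delta)$ with
$\delta\in\R^C$:

\textup{(a)} $P(\hat C=C)\to1$.

\textup{(b)} $\sqrt n(\hat\theta^0_{1T}-\theta^0_{1T})\wto\calL^0\HH$ in
$\ell^\infty(\calY_0)^p$, and $\sqrt n(\hat\Delta-\Delta)\wto\calL\HH$ in
$\ell^\infty(\calY_0\times\calX)$.

\textup{(c)} If $\calL\HH$ is not identically zero, the probability that the band
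\eqref{eq:band} covers $\Delta$ on all of $\calY_0\times\calX$ tends to $1-\alpha$.

If all candidates use the true $C$, these statements hold for almost all $\zeta$ and
every $\delta\in\R^C$.
\end{theorem}

\begin{remark}
The anchors need not form a majority of the grid. When $C$ is unknown, the effect has
to be generic, because an effect with exactly the shape of a shock cannot be told
from one. The weights use post-treatment data, so the two terms in $\calL^0$ are in
general correlated. As with other consistent selection rules, the theorem is
pointwise and does not cover factors or effects that shrink with $n$.
\end{remark}

The test \eqref{eq:test} needs no genericity for its level and no anchor for its
power.

\begin{corollary}[Test of no effect]\label{cor:test}
Let Assumptions~\ref{ass:model} and~\ref{ass:dr} hold, and let $\hat\Sigma$ converge
in probability to a non-singular $\Sigma$.

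\textup{(a)} Under $H_0$ the rejection probability has limit superior at most
$\alpha$, at every parameter value. This remains true if the test uses upper bounds
on the true ranks with $d_1,d_2,d_3\ge1$.

\textup{(b)} If the test uses the true ranks and $q^*<M$, then for every
$\delta\in\R^M\setminus\{0\}$ and almost all $\zeta$ the rejection probability tends
to one.
\end{corollary}

\section{Examples}\label{sec:ex}

The examples evaluate the theorems at particular dimensions. No data are analysed.

\paragraph{The New Jersey design.}
Wied (2026) has $N=43$ states, $T=4$ years and $32$ thresholds with $p=4$, so that
$M=128$. Take $r=(3,2,3)$. This allows three group factors, a permanent state effect,
a business-cycle factor with free state-by-threshold loadings, and state-year shocks
with three unknown shapes. Then $(d_1,d_2,d_3)=(40,2,125)$, $\rho=0.0499$ and
$\varepsilon=0.508$. Hence $q^*=3$, and four anchors suffice. The space $S$ has
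dimension $172-80+3=95$, so learning it as an unstructured subspace spanned by
anchors would take $95$ of them.

\paragraph{The shortest panel.}
Let $T_0=r_2$, so that $d_2=1$, and let $M\ge r_1+r_3$. If $d_1>r_1r_3+r_2+r_3$, the
upper bound in \eqref{eq:bounds} equals $r_1+r_3$. It is attained. Indeed, in
Lemma~\ref{lem:reduce} the $r_1$ matrices $G^s$ are then generic vectors in
$\R^{d_3}$, and every $\Omega(\alpha,\beta,\cdot)$ with $\Omega\in\calN$ is
orthogonal to them, so $h^*\le d_3-r_1$. Thus $q^*=r_1+r_3$, which differs from
\eqref{eq:formula} when $r_1\ge1$ and $N$, $M$ are large. In particular, with
permanent group effects as the only time factor, one pre-treatment period and
$r_1+r_3+1$ anchors suffice.

\paragraph{Cubic arrays.}
With one factor of each kind, case (iii) gives $q^*=1$ for a $3\times3\times3$ array.
Three groups, three periods and three outcomes, two of them unaffected, thus
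generically identify a triple difference in which all three sets of fixed effects are
interactive. In an $s\times s\times s$ array, any common rank up to $s-\sqrt{3s}$ is
allowed. For every positive common rank, each slice of the untreated array contains
an unrestricted $s\times s$ matrix as a summand. Generically, no slice and no
unfolding is rank deficient.

\section{Conclusion}

Group-time shocks do not rule out root-$n$ estimation of conditional distributional
effects with one treated group and a fixed panel. For almost all parameter values it
is enough that the shocks have rank below $d_1d_2$ and that more than $q^*$ grid
points are unaffected. When $\rho\le1-\varepsilon$, this means one more point than
the shocks have shapes.

Three questions remain open: a closed formula for $q^*$ in the remaining
configurations, a polynomial-time method with guarantees up to the identification
boundary, and confidence bands that stay valid under weak factors.

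\appendix
\section{Technical Lemmas}

We use the following standard facts (Bochnak et al., 1998, Chapters 2, 3 and 9). Let
$\Psi$ be a polynomial map between real Euclidean spaces whose Jacobian has maximal
rank $D$, and let $\calV$ be the Zariski closure of its image. For $\eta\in\calV$,
let $T_\eta\calV$ be the orthogonal complement of the gradients at $\eta$ of all
polynomials that vanish on $\calV$.
\begin{itemize}
\item[(F1)] $\calV$ is irreducible of dimension $D$. Its proper algebraic subsets
have smaller dimension.
\item[(F2)] Outside a proper algebraic subset, the singular locus, $\calV$ is locally
a smooth $D$-dimensional manifold with tangent space $T_\eta\calV$.
\item[(F3)] The critical values $\{\Psi(\xi):\operatorname{rank}\dot\Psi(\xi)<D\}$
have a Zariski closure of dimension less than $D$.
\item[(F4)] If all fibres of a semialgebraic map have dimension at most $k$, the
dimension of its domain exceeds that of its image by at most $k$. If a semialgebraic
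subset of $\R^K\times\R^{K'}$ has dimension at most $K+k$, its fibre over almost
every point of $\R^K$ is empty or has dimension at most $k$.
\end{itemize}
By the chain rule,
\begin{equation}\label{eq:chain}
\im\dot\Psi(\xi)\subseteq T_{\Psi(\xi)}\calV\qquad\text{for every }\xi.
\end{equation}
Call $\eta\in\calV$ \emph{regular} for $\Psi$ if it lies outside the two algebraic
sets in (F2) and (F3). At every preimage of a regular point, \eqref{eq:chain} is an
equality and $\Psi$ is locally a submersion onto $\calV$.

Write $\calV_{r,C}$ for the closure belonging to $\Psi_{r,C}$. Let $\Gamma$ be the
group of pairs $(A_1,A_2)\in GL_N\times GL_T$ such that $A_1$ fixes the first unit
vector and $A_2$ fixes the last one. It acts on the group and period indices of
arrays and of parameters, and it fixes $E$. Every $\Psi_{r,C}$ is equivariant under
$\Gamma$. Hence $\calV_{r,C}$ and its set of regular points are invariant under
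$\Gamma$. They are also invariant under translation by $E\otimes\R^C$.

\begin{lemma}[Fixed factors]\label{lem:fixed}
Let $B\subsetneq\calV_{r,C}$ be algebraic and $\Gamma$-invariant, and let $(a,b)$
satisfy Assumption~\ref{ass:model}. Then $\Psi_{r,C}(a,b,\zeta,\delta)\notin B$ for
almost all $(\zeta,\delta)$. If $B$ is also invariant under translation by
$E\otimes\R^C$, this holds for almost all $\zeta$ and every $\delta$.
\end{lemma}

\begin{proof}
The spanning condition on $a$ says that the columns of the $N\times r_1$ matrix $a$,
together with the first unit vector, are linearly independent. The same holds for $b$
and the last unit vector. So $\Gamma$ acts transitively on the allowed pairs $(a,b)$,
and these pairs are dense. If $\Psi_{r,C}(a,b,\cdot)$ took all its values in $B$, the
same would hold for every allowed pair, and $B$ would equal $\calV_{r,C}$. The
preimage of $B$ is therefore a proper algebraic set, which is null. Under translation
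invariance, membership in it does not depend on $\delta$.
\end{proof}

\begin{lemma}[Dimensions]\label{lem:dim}
$D(r,C)=D(r,\emptyset)+\min(|C|,h^*)$ for every $C\subseteq[M]$.
\end{lemma}

\begin{proof}
We have $\im\dot\Psi_{r,C}=\im\dot\Psi_{r,\emptyset}+E\otimes\R^C$, which gives
``$\le$''. Take $\xi$ at which the ranks for $\emptyset$ and $[M]$ are both maximal.
Then
\[
K(\xi)=\{v\in\R^M:\ E\otimes v\in\im\dot\Psi_{r,\emptyset}(\xi)\}
\]
has dimension $M-h^*$. Applying $A\in GL_M$ to the index $l$ of the parameters
preserves the rank of $\dot\Psi_{r,\emptyset}$ and replaces $K(\xi)$ by $AK(\xi)$.
Choose $A$ with $\dim(AK(\xi)\cap\R^C)=(|C|-h^*)_+$. At the transformed point the
upper bound is attained.
\end{proof}

The next lemma expresses $h^*$ on the smaller space $\R^{d_1\times d_2\times d_3}$. A
\emph{configuration} consists of matrices $G^s\in\R^{d_2\times d_3}$ ($s\le r_1$),
$L^s\in\R^{d_1\times d_3}$ ($s\le r_2$) and $c^s\in\R^{d_1\times d_2}$ ($s\le r_3$),
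and of vectors $\alpha\in\R^{d_1}$ and $\beta\in\R^{d_2}$. It defines the linear map
\[
\Theta(u,v,z,w)_{itl}=\sum_su^s_iG^s_{tl}+\sum_sv^s_tL^s_{il}
+\sum_sz^s_lc^s_{it}+\alpha_i\beta_tw_l .
\]
Let $\calT$ be the image of $\{w=0\}$ under $\Theta$, and put $\calN=\calT^\perp$ and
$\calN_0=(\im\Theta)^\perp$. Write
$\Omega(\alpha,\beta,\cdot)=(\sum_{i,t}\Omega_{itl}\alpha_i\beta_t)_l$, so that
$\calN_0=\{\Omega\in\calN:\Omega(\alpha,\beta,\cdot)=0\}$. Counting the coordinates of
$(u,v,z)$ shows that $\dim\calN\ge\nu$.

\begin{lemma}[Reduction]\label{lem:reduce}
For almost all configurations,
\[
h^*=\dim\calN-\dim\calN_0=\dim\{\Omega(\alpha,\beta,\cdot):\Omega\in\calN\}.
\]
\end{lemma}

\begin{proof}
Fix $(a,b)$ as in Assumption~\ref{ass:model} and $\phi$ of full column rank; such
triples are dense. Let $P_1,P_2,P_3$ be linear maps onto $\R^{d_1},\R^{d_2},\R^{d_3}$
whose kernels are the column spaces of $a,b,\phi$. The derivatives of
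\eqref{eq:grid} in $(G,L,c)$ span the kernel of $P_1\otimes P_2\otimes P_3$. This map
sends the derivatives in $(a,b,\phi)$ onto $\calT$, and those in
$(a,b,\phi,\delta)$ with $\delta\in\R^M$ onto $\im\Theta$. Here the configuration
consists of the images of $G,L,c$, which are unrestricted, and of the images
$\alpha,\beta$ of the two unit vectors, which are non-zero. All non-zero
$\alpha,\beta$ are equivalent under changes of basis. So $D(r,[M])-D(r,\emptyset)$ is
the difference of the maximal dimensions of $\im\Theta$ and $\calT$. Both maxima are
attained at almost all configurations.
\end{proof}

The \emph{type} $e=(e_1,e_2,e_3)$ of a non-zero array $\Omega$ lists the ranks of its
three matrix unfoldings. It satisfies $1\le e_j\le d_j$, and each $e_j$ is at most
the product of the other two. Call such triples \emph{admissible}. Write
$d=(d_1,d_2,d_3)$ and
\[
f(e)=e_1e_2e_3+\sum_je_j(d_j-e_j)-\sum_jr_je_j,\qquad\text{so that } f(d)=\nu .
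\]

\begin{lemma}[Numerical criterion]\label{lem:crit}
If $f(e)\le(\nu-d_3+1)_+$ for all admissible $e\ne d$, then $h^*=\min(\nu_+,d_3)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} An array of type $e$ is described by three subspaces and an
$e_1\times e_2\times e_3$ core. These arrays thus form a semialgebraic set of
dimension at most $e_1e_2e_3+\sum_je_j(d_j-e_j)$. Fix one of them, $\Omega$. The
condition $\Omega\in\calN$ says that $\sum_{t,l}\Omega_{itl}G^s_{tl}=0$ for all $i$
and $s$, and similarly for $L^s$ and $c^s$. These are $\sum_jr_je_j$ independent
linear equations in the configuration. The further condition
$\Omega(\alpha,\beta,\cdot)=0$ confines $(\alpha,\beta)$ to a proper algebraic set.
By (F4), for almost all configurations the arrays of type $e$ form a set of dimension
at most $f(e)$ in $\calN$, and at most $f(e)-1$ in $\calN_0$.

Fix such a configuration, with $\alpha,\beta\ne0$ and with $\calT$ and $\im\Theta$ of
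maximal dimension. Since $f(e)\le\nu_+$ for every admissible $e$, we get
$\dim\calN=\nu_+$. Hence $h^*\le\min(\nu_+,d_3)$.

\emph{Step 2.} Suppose that $h^*<\min(\nu,d_3)$. Then
\[
\dim\calN_0=\nu-h^*\ge\max(1,\nu-d_3+1)>f(e)-1
\]
for all admissible $e\ne d$. So $\calN_0$ contains an array $\Omega$ of type $d$.

Since $h^*<d_3$, the kernel of $\Theta$ contains some $(u,v,z,w)$ with $w\ne0$. As
$\alpha\otimes\beta\otimes w\ne0$, one of the vectors $u^s,v^s,z^s$ is non-zero. Say
$u^s\ne0$; the other two cases are the same with the indices permuted. The rank of
$\Theta$ is locally constant, so the kernel element extends smoothly to nearby
configurations. Differentiating $\Theta(u,v,z,w)=0$ with respect to $G^s$ in an
arbitrary direction $H$ gives $u^s\otimes H\in\im\Theta$. Since
$\Omega\perp\im\Theta$, it follows that $\sum_iu^s_i\Omega_{itl}=0$ for all $t,l$. The
first unfolding of $\Omega$ then has rank less than $d_1$, a contradiction.
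\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Write $\Psi=\Psi_{r,C}$ and $\calV=\calV_{r,C}$.

\emph{Part (a).} For $\eta\in\calV$, let $\calR(\eta)$ be the span of the slices
$\Omega_{\cdot\cdot l}$ of all $\Omega\perp T_\eta\calV$. Put
\[
B_0=\{\eta\in\calV:E\perp\calR(\eta)\}
=\{\eta\in\calV:E\otimes\R^M\subseteq T_\eta\calV\}.
\]
This set is algebraic, and it is invariant under $\Gamma$ and under translation by
$E\otimes\R^C$. To see that it is proper, note that $q>q^*$ means $|C|<h^*$, so
$D(r,C)<D(r,[M])$ by Lemma~\ref{lem:dim}. Take $\xi$ with $\Psi(\xi)$ regular and
$\dot\Psi_{r,[M]}(\xi)$ of maximal rank. Then
$T_{\Psi(\xi)}\calV=\im\dot\Psi(\xi)$ does not contain $E\otimes\R^M$.

By Lemma~\ref{lem:fixed}, $\eta\notin B_0$ for almost all $\zeta$ and every $\delta$.
We may then define
\begin{equation}\label{eq:omega}
\omega(\eta)=P_{\calR(\eta)}E\big/\langle E,P_{\calR(\eta)}E\rangle ,
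\end{equation}
which lies in $\calR(\eta)$ and has $(1,T)$ entry one.

Now consider any structure whose grid parameter $\tilde\xi$ satisfies
$\Psi(\tilde\xi)=\eta$. Let $\tilde S$ be the space of all matrices
\[
\bigl(\tilde a_i'g_t+\tilde b_t'\ell_i+\varphi'\tilde c_{it}\bigr)_{i,t},
\qquad g_t\in\R^{r_1},\ \ell_i\in\R^{r_2},\ \varphi\in\R^{r_3}.
\]
The derivatives of \eqref{eq:grid} in $(G,L,\phi)$ span $\tilde S\otimes\R^M$. By
\eqref{eq:chain}, this space lies in $T_\eta\calV$. Hence
$\calR(\eta)\perp\tilde S$. For every $y\in\calY_0$, each of the $p$ coordinates of
$(\tilde\theta^0_{it}(y))_{i,t}$ belongs to $\tilde S$ by \eqref{eq:model}. So
$\sum_{i,t}\omega_{it}\tilde\theta^0_{it}(y)=0$, which is \eqref{eq:id}.

\emph{Part (b).} By Lemma~\ref{lem:fixed} we may assume that $\eta$ is regular. At
every point of the fibre $\Psi^{-1}(\eta)$ the Jacobian then has rank
$D(r,\emptyset)+|C|$, by Lemma~\ref{lem:dim}. The fibre is thus a manifold with
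tangent space $\ker\dot\Psi$. The columns other than those for $\delta$ have rank at
most $D(r,\emptyset)$, so every vector in this kernel has zero $\delta$-component.
Hence $\delta$ is constant on each connected component of the fibre. A real algebraic
set has finitely many components.

\emph{Part (c).} Here $|C|>h^*$. Apply Lemma~\ref{lem:fixed} to the non-regular
points of $\calV_{r,C'}$ for each $C'\subseteq C$. It shows that for almost all
$\zeta$ all the Jacobians $\dot\Psi_{r,C'}$ have maximal rank at the true parameter,
and hence nearby. They do not depend on $\delta$. The fibre is locally a manifold,
and the derivative of the projection from the fibre to $\delta$ has image
$K(\xi)\cap\R^C$, with $K$ as in Lemma~\ref{lem:dim}. By that lemma, this image has
constant dimension $|C|-h^*=q^*-q$. The constant rank theorem gives the manifold. For
$l\in C$, the same lemma shows that $K(\xi)\cap\R^{C\setminus\{l\}}$ has dimension
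$q^*-q-1$. So $\delta_l$ has a non-zero derivative along the manifold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We use Lemma~\ref{lem:reduce} throughout and write $g=d_1d_2-r_3$. Formula
\eqref{eq:formula} is equivalent to $h^*=\min(\nu_+,d_3)$.

\emph{Part (a).} If $g\le0$, generic $c^s$ span $\R^{d_1\times d_2}$, so
$\calN=\{0\}$ and $h^*=0$. In all cases $h^*\le d_3$, that is, $q^*\ge r_3$.

Let $g\ge1$ and $k=\lfloor(r_1d_1+r_2d_2)/g\rfloor+1$. We must show $d_3-h^*<k$, which
is trivial if $k>d_3$. Otherwise take any $k$ values of the index $l$. The arrays
supported on these values, with all slices orthogonal to the $c^s$, form a space of
dimension at least $kg$. Membership in $\calN$ imposes $r_1d_1+r_2d_2<kg$ further
equations. So $\calN$ contains a non-zero $\Omega$ with this support, and
$\Omega(\alpha,\beta,\cdot)\ne0$ for almost all $(\alpha,\beta)$. Thus the
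$h^*$-dimensional space $\{\Omega(\alpha,\beta,\cdot):\Omega\in\calN\}$ meets each of
the finitely many $k$-dimensional coordinate subspaces non-trivially. Every subspace
has a complementary coordinate subspace, so $d_3-h^*<k$. Finally, $\rho<1$ means
$r_1d_1+r_2d_2<gd_3$. It implies $k\le d_3$ and hence $h^*\ge1$.

\emph{Part (b)(i).} View $\R^{d_1\times d_2\times d_3}$ as the direct sum of $d_3$
layers $\R^{d_1\times d_2}$. Consider configurations in which each $G^s$ and each
$L^s$ has one non-zero column, so that it acts on one layer, and in which no layer
receives matrices of both kinds. Then $\Theta$ is block diagonal. A layer with
$k\le d_2$ generic matrices $G^s$ receives from them a subspace $\R^{d_1}\otimes U$
with $\dim U=k$. A layer with $k\le d_1$ generic matrices $L^s$ receives likewise a
subspace of dimension $kd_2$. Every layer also receives the span of the $c^s$ and,
through $w$, the matrix $\alpha\beta'$. Put $\gamma=g/(d_1d_2)$,
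$\kappa=1/\min(d_1,d_2)$ and
\[
\sigma=\frac{r_1}{d_2d_3}+\frac{r_2}{d_1d_3}=\rho-1+\gamma .
\]

Let $\rho\le1-\varepsilon$, so that $0\le\sigma\le\gamma-\kappa-1/d_3$. Set
$k_1=\lfloor(g-1)/d_1\rfloor\ge d_2(\gamma-\kappa)>0$ and
$k_2=\lfloor(g-1)/d_2\rfloor\ge d_1(\gamma-\kappa)>0$. Then
\[
\frac{r_1}{k_1}+\frac{r_2}{k_2}\le\frac{d_3\sigma}{\gamma-\kappa}\le d_3-1,
\qquad\text{and so}\qquad
\Bigl\lceil\frac{r_1}{k_1}\Bigr\rceil+\Bigl\lceil\frac{r_2}{k_2}\Bigr\rceil\le d_3 .
\]
We can therefore give each layer at most $k_1$ of the $G^s$ or at most $k_2$ of the
$L^s$. The resulting subspace has dimension at most $g-1$ and does not contain a
generic $\alpha\beta'$. Adding $r_3$ generic matrices $c^s$ keeps the sum direct. So
$\Theta$ is injective at this configuration, and hence at almost all configurations.
This gives $h^*=d_3$. It agrees with \eqref{eq:formula} because
$\nu\ge d_1d_2d_3\varepsilon\ge d_3$.

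Let $\rho\ge1+\varepsilon$, so that $\nu<0$ and $\sigma\ge\gamma+\kappa+1/d_3$. By
part (a) we may assume $g\ge1$. With $\gamma'=\min(1,\gamma+\kappa)$, set
$k_1=\lceil g/d_1\rceil\le d_2\gamma'$ and $k_2=\lceil g/d_2\rceil\le d_1\gamma'$. Then
\[
\frac{r_1}{k_1}+\frac{r_2}{k_2}\ge\frac{d_3\sigma}{\gamma'}\ge d_3+1,
\qquad\text{and so}\qquad
\Bigl\lfloor\frac{r_1}{k_1}\Bigr\rfloor+\Bigl\lfloor\frac{r_2}{k_2}\Bigr\rfloor\ge d_3 .
\]
Every layer can now be given $k_1$ of the $G^s$ or $k_2$ of the $L^s$, with any
remaining matrices set to zero. It receives a subspace of dimension at least $g$,
which together with generic $c^s$ spans the layer. So $\calN=\{0\}$ at this
configuration, and hence at almost all configurations. This gives $h^*=0$.

\emph{Part (b)(ii).} If some $r_j$ is at least the product of the other two $d$'s,
then $\calN=\{0\}$ generically and $\nu\le0$, so the formula holds. Exclude this case.
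For admissible $e\ne d$ put $k_j=d_j-e_j$, $\tau_j=k_j/d_j$ and
$\pi=e_1e_2e_3/(d_1d_2d_3)\le1$. Direct expansion gives
\[
f(e)=\pi\nu+\sum_je_jk_j-R,\qquad
R=\sum_jr_je_j\Bigl(1-\prod_{i\ne j}(1-\tau_i)\Bigr).
\]
We show that $R\ge\sum_je_jk_j+\pi\bar d$. Then
$f(e)\le\pi(\nu-\bar d)\le(\nu-d_3)_+$, and Lemma~\ref{lem:crit} applies.

The claim is symmetric in the three indices, so let $r_2,r_3\ge3\bar d^{3/2}$. Then
\[
R\ge3\bar d^{3/2}\bigl[e_2\max(\tau_1,\tau_3)+e_3\max(\tau_1,\tau_2)\bigr].
\]
From $r_2<d_1d_3$ and $r_3<d_1d_2$ we get $d_2,d_3>3\bar d^{1/2}$, and hence
$\bar d^{1/2}>3$. We bound the terms in turn.
\begin{itemize}
\item Admissibility gives $e_1\le(\bar de_2e_3)^{1/2}\le\bar d^{1/2}(e_2+e_3)/2$.
Together with $k_1\le\bar d\tau_1$, this gives $e_1k_1\le R/6$.
\item If $\tau_3\ge1/2$, then $R\ge\frac32\bar d^{3/2}e_2\ge\frac92e_2k_2$. If
$\tau_3<1/2$, then $e_3\ge\frac32\bar d^{1/2}$ and
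$R\ge\frac92\bar d^2\tau_2\ge\frac92e_2k_2$. So $e_2k_2\le2R/9$. By symmetry,
$e_3k_3\le2R/9$.
\item Some $\tau_j$ is at least $1/\bar d$, and $e_j\ge\pi d_j\ge3\pi\bar d^{1/2}$ for
$j=2,3$. So $\pi\bar d\le R/9$.
\end{itemize}
The four bounds add up to $13R/18\le R$.

\emph{Part (b)(iii).} In this part, write $d$ and $r$ for the common values of the
$d_j$ and the $r_j$. Then $\nu=d(d^2-3r)$. Let $e\ne(d,d,d)$ be admissible, so that
$d\ge2$, and let $s\in[1,d-\frac13]$ be the mean of the $e_j$. The inequality of
arithmetic and geometric means and the concavity of $z\mapsto z(d-z)$ give
\[
f(e)\le s\,[\,s^2+3(d-s)-3r\,].
\]
Suppose $d^2\le3r$. The bracket is convex in $s$. It is at most zero at $s=d$ and at
most $-(d-1)(d-2)\le0$ at $s=1$. So $f(e)\le0$.

Suppose $d^2>3r$. Then $\nu\ge d$ and
\[
\nu-f(e)\ge(d-s)(d^2+ds+s^2-3s-3r)\ge(d-s)\bigl(s(d+s-3)+1\bigr).
\]
If $s\le d-1$, the right side is at least $d-1$. If $s>d-1$, it is at least
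$\bigl((d-1)(2d-4)+1\bigr)/3$, which exceeds $d-2$ because $(d-2)(2d-5)+1>0$. The left
side is an integer, so $f(e)\le\nu-d+1$. Lemma~\ref{lem:crit} applies in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $\calV=\calV_{r,C}$ and $D=D(r,C)$. Let $B$ be the union of the following sets:
\begin{itemize}
\item the set $B_0$ from the proof of Theorem~\ref{thm:id};
\item the non-regular points of each candidate with $\calV_{r',C'}=\calV$;
\item $\calV\cap\calV_{r',C'}$ for each candidate with
$\calV\not\subseteq\calV_{r',C'}$;
\item the points of $\calV$ at which $\dim\calR(\cdot)$ is not maximal.
\end{itemize}
The last set is algebraic because $\calR(\cdot)$ is spanned by the slices of the
gradients of finitely many generators of the ideal of $\calV$. Each set is thus a
proper algebraic $\Gamma$-invariant subset of $\calV$, and by irreducibility so is
$B$. If all candidates use $C$, then $B$ is also invariant under translation by
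$E\otimes\R^C$. By Lemma~\ref{lem:fixed}, it suffices to prove the claims for
$\eta\notin B$.

\emph{Part (a).} At the true parameter, \eqref{eq:crit} equals $D\log n+O_p(1)$. For
a candidate with $\eta\notin\calV_{r',C'}$, the criterion is at least a positive
multiple of $n$ with probability tending to one, since $\calV_{r',C'}$ is closed. A
candidate with $\eta\in\calV_{r',C'}$ satisfies $\calV\subseteq\calV_{r',C'}$. By
(F1), either the two sets are equal or $D(r',C')\ge D+1$. Hence
$\calV_{\hat r,\hat C}=\calV$ with probability tending to one. We work on this event
from now on.

Let $I$ be the set of all $l$ such that $\calV+E\otimes\R^{\{l\}}\subseteq\calV$. For
any candidate with $\calV_{r',C'}=\calV$, (F1) shows that $l\in I$ if and only if
$D(r',C'\cup\{l\})=D(r',C')$. By Lemma~\ref{lem:dim}, $I=C'$ if $|C'|<h^*(r')$, and
$I=[M]$ otherwise. For the true candidate this gives $I=C\ne[M]$. It follows that
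$\hat C=I=C$.

\emph{Part (b).} Put $\tilde\eta=\Psi_{\hat r,\hat C}(\hat\xi)\in\calV$,
$Z_n=\sqrt n(\hat\eta-\eta)$ and $v_n=\sqrt n(\tilde\eta-\eta)$. The selected and the
true candidate have the same penalty, so $v_n=O_p(1)$. Near $\eta$ the set $\calV$ is
a smooth manifold with tangent space $\im\Pi$, so $v_n=\Pi v_n+o_p(1)$. Since $\eta$
is regular, the image of $\Psi_{r,C}$ contains a neighbourhood of $\eta$ in $\calV$.
It therefore contains a point $\eta+n^{-1/2}\Pi Z_n+O_p(n^{-1})$. Comparison with this
point gives
\[
\|Z_n-\Pi v_n\|_W^2\le\|Z_n-\Pi Z_n\|_W^2+o_p(1).
\]
By Pythagoras, $v_n=\Pi Z_n+o_p(1)$.

With probability tending to one, $\tilde\eta\notin B$. The column space of
$\dot\Psi_{\hat r,\hat C}(\hat\xi)$ is then $T_{\tilde\eta}\calV$, whether or not
$\hat\xi$ converges. Hence $\hat\omega=\omega(\tilde\eta)$, with $\omega(\cdot)$ as in
\eqref{eq:omega}. On $\calV\setminus B$ the space $\calR(\cdot)$ has constant dimension
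and polynomial spanning vectors. So $\omega(\cdot)$ is smooth there, and $\dot\omega$
is its differential on the tangent space. Therefore
$\sqrt n(\hat\omega-\omega)=\dot\omega(\Pi Z_n)+o_p(1)$. Subtracting \eqref{eq:id} from
\eqref{eq:est} and using the boundedness of the $\theta_{it}$ gives, uniformly in $y$,
\[
\sqrt n(\hat\theta^0_{1T}-\theta^0_{1T})
=\calL^0\bigl[\sqrt n(\hat\theta-\theta)\bigr]+o_p(1).
\]
All indices are bounded on $\calY_0\times\calX$, and $\lambda$ is uniformly continuous
on bounded sets. By the mean value theorem,
$\sqrt n(\hat\Delta-\Delta)=\calL[\sqrt n(\hat\theta-\theta)]+o_p(1)$ uniformly in
$(y,x)$. Both $\calL^0$ and $\calL$ are bounded linear maps, so the continuous mapping
theorem applies.

\emph{Part (c).} The linear map $\dot\omega\circ\Pi$ depends continuously on the point
of $\calV\setminus B$ and on the weight matrix. Hence $\hat\calL\to\calL$ in operator
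norm, in probability, and $\hat\calL\HH^*\wto\calL\HH$ conditionally, in probability.
The supremum norm of a non-zero tight centred Gaussian process has a continuous
distribution function that is strictly increasing on $(0,\infty)$ (Tsirel'son, 1975).
So $\hat k_{1-\alpha}$ converges in probability to its $(1-\alpha)$-quantile, and the
coverage follows from part (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
\emph{Part (a).} Choose matrices $a,b,\phi$ of full column rank, of the sizes used in
the test, whose column spaces contain the true ones. As $(G,L,c)$ varies,
\eqref{eq:grid} with $\delta=0$ traces out a linear space of codimension $d_1d_2d_3$.
This space contains $\eta$ and lies in the image of $\Psi_{r,\emptyset}$. So $Q_n$ is
at most $n$ times the squared $\hat\Sigma^{-1}$-distance from $\hat\eta$ to this
space, and that bound converges in distribution to $\chi^2_{d_1d_2d_3}$.

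\emph{Part (b).} Let $\calV=\calV_{r,\emptyset}$ and
$B=\{\eta^0\in\calV:\eta^0+E\otimes\delta\in\calV\}$. The set $B$ is algebraic and
$\Gamma$-invariant. Suppose that $B=\calV$. The group $GL_N\times GL_T\times GL_M$
preserves $\calV$ and acts transitively on non-zero rank-one arrays. So $\calV$ would
be closed under the addition of any rank-one array, and would be the whole space. This
contradicts $h^*\ge1$. By Lemma~\ref{lem:fixed}, $\eta\notin\calV$ for almost all
$\zeta$. Since $\calV$ is closed, $Q_n\to\infty$ in probability.
\end{proof}

\end{document}
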